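# Smooth Routing in Decaying Paths: Hardness without Capacities and Nearly Tight Conditional Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a street is evacuated ahead of a flood, vehicles on fixed routes must pass each other and clear every segment before it becomes unusable. Fluschnik, Pucic, and Renken formalized this task as Smooth Routing in Decaying Graphs. For networks that form a path, they gave a dynamic program whose running time grows as $\tau^{4k}$, where $\tau$ is the lifetime and $k$ is the largest number of routes through a vertex. They left open the complexity on paths without vertex capacities. We prove that this case is NP-hard, even with only undirected edges of traversal time one or two. We then bound how far their dynamic program can be improved. For fixed $k$, we solve every instance $I$ on a path in $O(|I|\,\tau^{k})$ time. For $k\ge4$, the Strong Exponential Time Hypothesis excludes $O(|I|\,\tau^{k-3-\varepsilon})$ time, already on uncapacitated paths with edges and arcs. With all capacities equal to two, the Exponential Time Hypothesis excludes $2^{o(\tau\log\tau)}|I|^{O(1)}$ time, which matches their upper bound in terms of the lifetime alone.

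## 1 Introduction

Two kinds of congestion can spoil an evacuation along a single street: too many vehicles gather at one place, or two vehicles meet head-on in a narrow segment. Fluschnik, Pucic, and Renken [3] proved that scheduling such an evacuation is NP-hard, using places that hold only one vehicle. They asked what happens when waiting space is unlimited. They also gave an algorithm for the case that time is short or few routes overlap. We show that head-on conflicts already cause hardness, and we determine, up to small gaps, how much faster their algorithm can be made.

**The model and central decision problem.** We recall the model of [3] for paths and write $[m]=\{1,\dots,m\}$. A *decaying path* has vertices $v_1,\dots,v_n$, drawn from left to right, and a *lifetime* $\tau$. Consecutive vertices are joined by a *link*, which is an undirected edge, an arc, or two antiparallel arcs. Edges and arcs are called *connections*. Each connection $e$ has a traversal time $\theta(e)\in\{0,\dots,\tau-1\}$ and a deadline $d(e)\in[\tau]$. Each vertex $v$ has a capacity $c(v)\ge1$. An instance $I$ also contains a family $\mathcal P$ of paths, with parallel copies allowed.

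A *temporalization* gives each $P\in\mathcal P$ a departure time $\pi(P,e)\in[\tau]$ on each of its connections. The arrival time $\pi(P,e)+\theta(e)$ may exceed neither $d(e)$ nor the next departure time of $P$. A path is *located* at an inner vertex from its arrival through its departure. It is located at its source only when it departs, and at its sink only when it arrives. The temporalization is *valid* if:

- **(V1)** paths using a connection in the same direction depart on it at distinct times;
- **(V2)** paths using an edge $e$ in opposite directions depart on it at least $\max\{1,\theta(e)\}$ steps apart;
- **(V3)** at no time are more than $c(v)$ paths located at a vertex $v$.

**Problem** (Smooth Routing in Decaying Graphs, SRDG). Decide whether a given instance has a valid temporalization.

Let $\mathcal P(v)$ be the family of paths containing $v$. The *vertex load* is $\max_v|\mathcal P(v)|$. An instance is *uncapacitated* if $c(v)\ge|\mathcal P(v)|$ for all $v$. It is *exogenous* if, for every $t\in[\tau]$, the links having a connection of deadline at least $t$ are consecutive.

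**Contributions.** For vertex load $k$, the dynamic program of [3, Theorem 2] takes $O(n|\mathcal P|+\tau^{4k}k^2n)$ time. Since yes-instances have $k\le4\tau$, it also gives the bound $2^{O(\tau\log\tau)}|I|^{O(1)}$. Table 1 lists our results.

| Instances | Lower bound | Upper bound (any capacities) |
|---|---|---|
| uncapacitated, only edges, $\theta\in\{1,2\}$ | NP-hard (Thm. 1) | |
| uncapacitated, fixed vertex load $k\ge4$ | no $O(\lvert I\rvert\tau^{k-3-\varepsilon})$ under SETH (Thm. 2) | $O(\lvert I\rvert\tau^{k})$ (Thm. 3) |
| all capacities two | no $2^{o(\tau\log\tau)}\lvert I\rvert^{O(1)}$ under ETH (Thm. 4) | $2^{O(\tau\log\tau)}\lvert I\rvert^{O(1)}$ [3] |

*Table 1: SRDG on decaying paths. All lower bounds hold for exogenous instances. The last two rows allow arcs.*

Theorem 1 answers the question of [3] for paths. Its proof also shows that the least extension of all deadlines that achieves feasibility, which the integer program of [3] computes, is NP-hard to approximate within an additive $\tau^{1-\varepsilon}$ (Corollary 1). Theorem 2 further shows that the uncapacitated problem with unary numbers is XNLP-complete for the vertex load, and hence W[$t$]-hard for every $t$.

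The model has no release dates, and a deadline constrains only the last path on a connection. Our uncapacitated reductions therefore store information in the *delay* of a path, which acts as a counter that can only grow. A path travelling the other way, with little time to spare, tests several counters in succession.

**Related work.** The NP-hardness proof for unit capacities [3, Theorem 1] builds on a reduction of Klobas et al. [6] for temporally disjoint paths. We reuse the outward-decreasing deadlines from [3]. Disser, Klimm, and Lübbecke [2] prove that scheduling bidirectional traffic on a path with unlimited waiting space is NP-hard for identical jobs. Their reduction concerns total completion time and releases jobs at chosen times on inner segments. SRDG has neither feature.

Our counter systems extend the nondecreasing checking counter machines of Bodlaender et al. [1]. Repeating checks until a monotone state stabilizes is a technique of Lokshtanov, Marx, and Saurabh [7]. Grouping variables to obtain bounds under SETH is standard, see [9]. Preserving a permutation by keeping all slots occupied, as in Theorem 4, resembles the hardness proof for circular-arc coloring [4].

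## 2 Preliminaries

Numbers are encoded in binary unless stated otherwise, and arithmetic has unit cost. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $\nu$ variables has no $O(2^{\delta\nu})$-time algorithm. The strong version (SETH) implies that for no $\delta>0$ can satisfiability of a CNF formula $\varphi$ be decided in $2^{(1-\delta)\nu}|\varphi|^{O(1)}$ time [5].

XNLP is the class of parameterized problems that can be solved nondeterministically in $f(k)|I|^{O(1)}$ time and $f(k)\log|I|$ space, where $k$ is the parameter and $f$ is computable. Hardness refers to parameterized logspace reductions and implies W[$t$]-hardness for all $t$ [1, Lemma 2.2].

A set of integers is *sparse* if it contains no two consecutive integers. A *counter system* has $N$ counters, a bound $B\ge1$, and checks $C_1,\dots,C_m$. A *check* of length $q\ge1$ is a list
$$(i_1,A_1),\dots,(i_q,A_q)$$
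with $i_1<\dots<i_q$ in $[N]$ and nonempty sparse sets $A_h\subseteq\{0,\dots,B\}$. A vector $z\in\{0,\dots,B\}^N$ *passes* the check if $z_{i_h}\notin A_h$ for some $h$. A *run* is a componentwise nondecreasing sequence $z^1,\dots,z^m$ of such vectors in which $z^j$ passes $C_j$.

**Fact 1** ([1, Section 3.3], Accepting NNCCM). Deciding whether a run exists is XNLP-hard for the parameter $N$, even if $B$ is unary, all checks have length at most two, and all sets $A_h$ are singletons.

(A check in [1] may name the same counter twice. It is then void or equivalent to a check of length one.)

**Lemma 1.** *A system consisting of $NB+1$ consecutive copies of a list of checks has a run if and only if a single vector passes the whole list.*

*Proof.* Such a vector gives a constant run. Conversely, the coordinate sum of a run increases at most $NB$ times, so the run is constant on some copy. ∎

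Let $\varphi$ be a 3-CNF formula with $N$ variables in which no clause repeats a variable. Take $B=1$ and, for each clause, the check $(i_h,\{a_h\})_h$ that lists its variables with their falsifying values. We write $S(\varphi)$ for $N+1$ copies of this list. By Lemma 1, $S(\varphi)$ has a run exactly if $\varphi$ is satisfiable.

In the next lemma, the numbers $y_h$ will be the successive delays of the path that performs a check.

**Lemma 2.** *Call an integer sequence admissible if $0\le y_1\le\dots\le y_q\le q-1$.*

*(i) Every admissible sequence has an index $h$ with $y_h=h-1$.*

*(ii) If $z$ passes the check $(i_1,A_1),\dots,(i_q,A_q)$, then some admissible sequence satisfies*
$$z_{i_h}+h-1-y_h\notin A_h\qquad\text{for all }h\in[q].\tag{1}$$

*Proof.* Put $y_0=0$.

(i) Take the least $h$ with $y_h\le h-1$. It exists because $h=q$ qualifies. Then $y_h\ge y_{h-1}\ge h-1$.

(ii) Let $y_h$ be the least element of $\{y_{h-1},y_{h-1}+1\}$ that satisfies (1). One exists since $A_h$ is sparse. Clearly $y_h\le h$. Let $z_{i_g}\notin A_g$. If $y_{g-1}=g-1$, then $y_g=g-1$. If $y_{g-1}<g-1$, then $y_g\le g-1$. In both cases $y_q\le y_g+q-g\le q-1$. ∎

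## 3 Computational Complexity

Section 3.1 treats uncapacitated instances, and Section 3.2 allows capacities.

### 3.1 On uncapacitated paths

#### 3.1.1 On paths with only undirected edges

**Theorem 1.** *SRDG is NP-hard on uncapacitated, exogenous decaying paths in which every connection is an undirected edge of traversal time one or two.*

We reduce from 3-SAT with exactly three distinct variables per clause. The street has a passing place at every integer position, apart from a few isolated gaps. The delays of two opposing paths determine where they pass each other. A gap thus forbids one difference of delays for one pair of paths.

**Construction 1.** Let $S(\varphi)$ have $N$ counters and $m$ checks. For $i\in[N]$ and $j\in[m]$ put
$$\rho_i=8Nm+16i,\qquad \lambda_j=8Nm+16Nj,\qquad \mu_{ij}=\frac{\lambda_j-\rho_i}{2}=8(Nj-i).$$
Let $\Omega=24Nm$, so that $\rho_i,\lambda_j\le\Omega$. The $\mu_{ij}$ are distinct multiples of eight that increase with $j$ and decrease with $i$. Define the *window* $W_{ij}=\{\mu_{ij}-1,\dots,\mu_{ij}+2\}$.

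*Graph.* For each check $C_j=(i_h,\{a_h\})_{h\in[3]}$ and each $h\in[3]$, call the integer
$$\mu_{i_hj}+h-1-a_h\in W_{i_hj}$$
a *gap*. The vertices are the integers in $[-\Omega-m,\Omega+N]$ that are not gaps. Consecutive vertices are joined by an edge whose traversal time is their difference. Each window has at most one gap, so these differences are one or two.

*Paths.* The *counter path* $P_i$ leads from $-\rho_i$ to $\Omega+N+1-i$. The *probe* $Q_j$ leads from $\lambda_j$ to $-(\Omega+m+1-j)$. A path with source $s$ that is located at $v$ at time $t$ has *delay* $t-1-|v-s|$.

*Deadlines.* The last edge of $P_i$ has deadline $3+(\Omega+N+1-i+\rho_i)$. The last edge of $Q_j$ has deadline $5+(\Omega+m+1-j+\lambda_j)$. Let $\tau$ be the largest of these numbers, and give all other edges deadline $\tau$. ⋄

The last edges of the paths are exactly the edges outside $[-\Omega,\Omega]$, and their deadlines decrease outwards. So the instance is exogenous. Moreover, deadlines never increase along any path of $\mathcal P$, so only its last deadline matters.

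**Observation 1.** *Delays are nonnegative and nondecreasing along each path. All deadlines are met if and only if each $P_i$ ends with delay at most $2$ and each $Q_j$ ends with delay at most $4$.*

Two paths *meet* at $v$ if both are located at $v$ at the same time.

**Lemma 3.** *In any temporalization, $P_i$ and $Q_j$ satisfy (V2) if and only if they meet at a vertex. If they meet at $v$ with delays $x$ and $y$, respectively, then $v=\mu_{ij}+(y-x)/2$.*

*Proof.* Traversal times are positive. Hence (V2) says that on each common edge one path *goes first*, that is, it arrives no later than the other departs. If the paths meet at $v$, then $P_i$ goes first on the common edges left of $v$, and $Q_j$ goes first on those right of $v$.

Conversely, assume (V2). The common edges lie between $-\rho_i$ and $\lambda_j$, and $\rho_i+\lambda_j\ge48$. Both paths start by time five. So $P_i$ goes first on the leftmost common edge, and $Q_j$ goes first on the rightmost. Hence there is a vertex $v$ such that $P_i$ goes first on the edge to its left and $Q_j$ goes first on the edge to its right. Each path arrives at $v$ no later than the other leaves it, so they meet at $v$.

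The formula follows from $1+(v+\rho_i)+x=1+(\lambda_j-v)+y$. ∎

*Proof of Theorem 1.* Construction 1 takes polynomial time. We show that $\varphi$ is satisfiable if and only if the constructed instance is a yes-instance.

(⇒) Let $z\in\{0,1\}^N$ satisfy $\varphi$. Start $P_i$ at time $1+2z_i$ and never let it wait.

Fix $j$. Lemma 2(ii) gives an admissible sequence $y_1,y_2,y_3$ for $z$ and $C_j$. Extend it to a nondecreasing sequence $y'_1,\dots,y'_N$ in $\{0,1,2\}$ with $y'_{i_h}=y_h$. Start $Q_j$ at time $1$. Let it wait only at the vertices $\mu_{ij}+4$ for $i=1,\dots,N$, leaving the $i$-th of them with delay $2y'_i$. Its delay is then $2y'_i$ throughout $W_{ij}$.

The integer $\mu_{ij}+y'_i-z_i$ lies in $W_{ij}$. It is a gap only if $i=i_h$ and $z_{i_h}+h-1-y_h=a_h$ for some $h$, which (1) excludes. So it is a vertex, and $P_i$ and $Q_j$ meet there. Lemma 3 gives (V2), and Observation 1 gives the deadlines. Paths of the same direction have sources at least $16$ apart and delays at most $4$, which gives (V1).

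(⇐) Take a valid temporalization. For each pair $i,j$, choose a meeting of $P_i$ and $Q_j$, say at $v_{ij}$ with delays $x$ and $y$. Put
$$z^j_i=\lfloor x/2\rfloor\in\{0,1\},\qquad y_{ij}=\lfloor y/2\rfloor\in\{0,1,2\}.$$
By Lemma 3, $y-x$ is even. Therefore
$$v_{ij}=\mu_{ij}+y_{ij}-z^j_i\in W_{ij}.$$
By the order of the windows, $P_i$ meets $Q_1,\dots,Q_m$ in this order, and $Q_j$ meets $P_1,\dots,P_N$ in this order. Thus $z^j_i$ is nondecreasing in $j$, and $y_{ij}$ is nondecreasing in $i$.

Consider $C_j$. The sequence $(y_{i_hj})_{h\in[3]}$ is admissible, so Lemma 2(i) gives an $h$ with $y_{i_hj}=h-1$. Since $v_{i_hj}$ is not a gap, $z^j_{i_h}\ne a_h$. So $z^1,\dots,z^m$ is a run of $S(\varphi)$, and $\varphi$ is satisfiable. ∎

**Corollary 1.** *Fix $0<\varepsilon<1$. On uncapacitated, exogenous decaying paths with only undirected edges, it is NP-hard to distinguish yes-instances from instances that remain no-instances when all deadlines and the lifetime are increased by $\lfloor\tau^{1-\varepsilon}\rfloor$.*

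*Proof.* Let $\tau_0$ be the lifetime in Construction 1, and let $K=\tau_0^{\lceil1/\varepsilon\rceil}$. Multiply all traversal times by $K$, and apply $t\mapsto1+K(t-1)$ to the deadlines and the lifetime. The same map carries valid temporalizations over to the new instance. The new lifetime satisfies $\tau^{1-\varepsilon}\le K^{1-\varepsilon}\tau_0\le K$.

Now increase the deadlines by at most $K$, and take a valid temporalization. Measure delays as $t-1-K|v-s|$. Counter paths have delay at most $3K$, and probes have delay at most $5K$. The proof of Lemma 3 applies and gives meetings at $v=\mu_{ij}+(y-x)/(2K)$. The direction (⇐) above, with $\lfloor x/(2K)\rfloor$ and $\lfloor y/(2K)\rfloor$, shows that $\varphi$ is satisfiable. ∎

#### 3.1.2 On paths with small vertex load

**Theorem 2.** *The following hold on uncapacitated, exogenous decaying paths with edges and arcs.*

*(i) SRDG with unary numbers is XNLP-complete when parameterized by the vertex load.*

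*(ii) Let $\gamma\ge1$ and $k\ge2\gamma+2$ be integers, and let $\varepsilon>0$. Unless SETH fails, no algorithm decides the instances of vertex load at most $k$ in $O(|I|^{\gamma}\,\tau^{k-2\gamma-1-\varepsilon})$ time.*

*(iii) Unless ETH fails, SRDG has no $2^{o(\tau)}|I|^{O(1)}$-time algorithm.*

We simulate arbitrary counter systems. With antiparallel arcs, time can pass for a probe while it stands still for the counter paths. Each probe can therefore have its own stretch of the street, and the lifetime does not depend on the number of checks.

**Construction 2.** Take a counter system with $N$ counters, bound $B$, and $m$ checks of maximum length $q^*$. Put
$$D=B+q^*+1,\qquad r_i=1+iD,\qquad \tau=(N+1)D.$$
Unless stated otherwise, connections have traversal time $0$ and deadline $\tau$. From left to right, the graph consists of an entry, blocks $1,\dots,m$, and an exit. Consecutive parts are joined by a rightward arc.

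*Entry.* The vertices $s_N,\dots,s_0$ are joined in this order by rightward arcs of traversal time $D$.

*Exit.* The vertices $t_{N+1},\dots,t_1$ are joined in this order by rightward arcs. The arc $(t_{i+1},t_i)$ has deadline $r_i+B$.

*Block $j$.* Let $C_j=(i_h,A_h)_{h\in[q]}$. For $h\in[q]$ and $a\in A_h$ put
$$w(h,a)=r_{i_h}+a-(h-1).$$
As $D>B+1$, these values increase strictly in the lexicographic order of $(h,a)$. List them as $w_1<\dots<w_\ell$, and put $w_0=1$. From right to left, the block has the links
$$g_1,e_1,g_2,e_2,\dots,g_\ell,e_\ell,g_{\ell+1}.$$
Each $e_p$ is an undirected edge, called the *edge for $(h,a)$* when $w_p=w(h,a)$. Each $g_p$ is a pair of antiparallel arcs. For $p\le\ell$, the leftward arc of $g_p$ has traversal time $w_p-w_{p-1}$. The leftward arc of $g_{\ell+1}$ has deadline $w_\ell+q-1$.

*Paths.* The counter path $P_i$ leads from $s_i$ to $t_i$. The probe $Q_j$ leads from the right end of block $j$ to its left end. ⋄

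The probes are vertex-disjoint, so the vertex load is $N+1$. There are $O(N+mq^*B)$ vertices. Every link before the exit has a connection of deadline $\tau$, and the deadlines in the exit decrease outwards. So the instance is exogenous.

**Observation 2.** *Every temporalization has the following properties.*

*(a) On each connection of a block, $P_i$ departs at a time $r_i+x$ with $0\le x\le B$. This delay $x$ is nondecreasing along $P_i$.*

*(b) On $e_p$, the probe departs at a time $w_p+y$ with $0\le y\le q-1$. This delay $y$ is nondecreasing in $p$.*

*(c) Condition (V2) fails on the edge for $(h,a)$ if and only if the delays $x$ of $P_{i_h}$ and $y$ of the probe on that edge satisfy $x+h-1-y=a$.*

Parts (a) and (b) follow from the traversal times and the last deadline of each path. For (c), note that (V2) only forbids equal departure times on this edge. The departure time of the probe differs from $r_{i_h}+a$ by less than $q^*$. That of any $P_i$ with $i\ne i_h$ differs from $r_{i_h}+a$ by at least $D-B>q^*$.

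**Lemma 4.** *The counter system has a run if and only if Construction 2 yields a yes-instance.*

*Proof.* (⇒) Let $z^1,\dots,z^m$ be a run. The path $P_i$ starts at time $1$ and reaches $s_0$ at time $r_i$. It crosses all of block $j$ at time $r_i+z^j_i$, and it crosses the exit at time $r_i+z^m_i$. This meets its deadlines. On every connection, two counter paths depart at least $D-B$ steps apart, so (V1) holds.

For $Q_j$, take $y_1,\dots,y_q$ from Lemma 2(ii) for $z^j$ and $C_j$. The probe enters each arc as soon as it can, and it enters the edge for $(h,a)$ with delay $y_h$. It meets its last deadline because $y_q\le q-1$. By (1) and Observation 2(c), (V2) holds.

(⇐) Take a valid temporalization and fix $j$. Let $\underline z_i\le\overline z_i$ be the delays of $P_i$ on its first and last connection in block $j$. By Observation 2(a), it suffices to find a vector $z^j$ between $\underline z$ and $\overline z$ that passes $C_j$.

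Suppose first that $\underline z_{i_h}<\overline z_{i_h}$ for some $h$. As $A_h$ is sparse, it misses $\underline z_{i_h}$ or $\underline z_{i_h}+1$. Use that value in coordinate $i_h$, and use $\underline z$ elsewhere.

Otherwise, each $P_{i_h}$ has a constant delay $a_h$ in the block, and we take $z^j=\underline z$. If this vector did not pass $C_j$, the block would contain an edge for $(h,a_h)$ for every $h$. The delays $y_h$ of the probe on these edges form an admissible sequence. By Lemma 2(i), $y_h=h-1$ for some $h$. By Observation 2(c), this violates (V2). ∎

*Proof of Theorem 2.* (i) For unary $B$, all numbers in Construction 2 are polynomially bounded, and the construction is a parameterized logspace reduction. Hardness follows from Fact 1 and Lemma 4. For membership, guess the departure times link by link. Every constraint involves at most two consecutive links, so for vertex load $k$ it suffices to store $O(k)$ numbers of logarithmic length.

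(ii) We may assume $\varepsilon\le1$. Put $N=k-1\ge3$. Let $\varphi$ be a CNF formula with $\nu$ variables and no tautological clause. After adding fewer than $N$ variables, split the variables into $N$ groups of size $g=\lceil\nu/N\rceil$. Put $B=2^{g+1}-1$, and identify the assignments of each group with the even numbers in $\{0,\dots,B\}$. Form the following list of checks.

- For each $i\in[N]$, take the check $(i,\{1,3,\dots,B\})$ of length one.
- For each clause, take the check $(1,A_1),\dots,(N,A_N)$. Here $A_i$ consists of the even numbers whose assignment to group $i$ does not satisfy the clause.

All these sets are nonempty and sparse. A vector passes the list exactly if it encodes a satisfying assignment. Apply Construction 2 to $NB+1$ copies of the list. By Lemmas 1 and 4, the resulting instance $I$ is a yes-instance exactly if $\varphi$ is satisfiable.

The vertex load of $I$ is $k$. Since $k$ is fixed, $\tau=\Theta(B)$, and both $|I|$ and the construction time are at most $B^2|\varphi|^{O(1)}$. The supposed algorithm would therefore decide $\varphi$ in time
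$$\left(B^2+B^{2\gamma}B^{k-2\gamma-1-\varepsilon}\right)|\varphi|^{O(1)}=B^{N-\varepsilon}|\varphi|^{O(1)}=2^{(1-\varepsilon/N)\nu}|\varphi|^{O(1)}.$$
This contradicts SETH.

(iii) Apply Construction 2 to $S(\varphi)$ for a 3-CNF formula with $N$ variables. The instance has polynomial size and lifetime at most $5(N+1)$. ∎

### 3.2 On capacitated paths

#### 3.2.1 General capacities and small vertex load

For algorithms that are linear in $|I|$, Theorem 2(ii) excludes every exponent of $\tau$ below $k-3$, assuming SETH. We show that the exponent $k$ is attainable.

**Theorem 3.** *SRDG on decaying paths with arbitrary capacities, $n$ vertices, lifetime $\tau$, and vertex load $k$ can be solved in $O(|I|+k^{O(k)}\tau^k n)$ time.*

As in [3], we sweep from left to right. The saving comes from replacing the comparison of all pairs of table entries by range queries.

**Construction 3.** Let $\mathcal P_i$ consist of the paths that use link $i$, the link between $v_i$ and $v_{i+1}$. Put $\mathcal P_0=\mathcal P_n=\emptyset$. For $P\in\mathcal P_i$, let $\beta_i(P)$ and $\alpha_{i+1}(P)$ be the times at which its traversal of this link is at $v_i$ and at $v_{i+1}$, respectively. One of them is the departure time and the other is the arrival time, so the vectors $\beta_i$ and $\alpha_{i+1}$ determine each other.

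These vectors describe a valid temporalization exactly if the following conditions hold for all $i$.

- $(L_i)$: The entries of $\beta_i$ and $\alpha_{i+1}$ lie in $[\tau]$, and the deadlines, (V1), and (V2) hold on link $i$. This condition is void for $i=n$.
- $(M_i)$: No path leaves $v_i$ before it arrives there, and (V3) holds at $v_i$.

Let $T_i\subseteq[\tau]^{\mathcal P_i}$ be the set of vectors $\beta_i$ for which some $\beta_1,\dots,\beta_{i-1}$ make $(L_1),(M_1),\dots,(L_i),(M_i)$ true. Let $T_0$ contain the empty vector. ⋄

**Lemma 5.** *The set $T_i$ can be computed from $T_{i-1}$ in $O(k^{O(k)}\tau^k)$ time.*

*Proof.* Let $X$ be the set of vectors $\alpha_i$ that correspond to members of $T_{i-1}$. Then $\beta\in T_i$ if and only if $\beta$ satisfies $(L_i)$ and $(\alpha,\beta)$ satisfies $(M_i)$ for some $\alpha\in X$. Testing $(L_i)$ takes $O(k^2)$ time per vector.

A path is located at $v_i$ during the interval spanned by its one or two entries in $(\alpha,\beta)$. The largest overlap of these intervals is attained at an endpoint. Hence $(M_i)$ depends only on the *order type* of the at most $2k$ entries, that is, on which of $<,=,>$ holds for each pair. There are at most $(2k)^{2k}$ order types. We process each type $\omega$ that satisfies $(M_i)$ separately.

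Let $X_\omega$ contain the vectors of $X$ whose entries compare among themselves as $\omega$ prescribes. Compute the multidimensional prefix sums of its indicator array in $O(k\tau^k)$ time.

Now take any $\beta$ whose entries compare among themselves as $\omega$ prescribes. The remaining comparisons are between an entry of $\alpha$ and an entry of $\beta$. They confine each coordinate of $\alpha$ to an interval. So some $\alpha\in X$ forms type $\omega$ with $\beta$ exactly if $X_\omega$ meets a box determined by $\beta$ and $\omega$. Inclusion–exclusion decides this from at most $2^k$ prefix sums. There are at most $\tau^k$ vectors $\beta$, which gives the bound. ∎

*Proof of Theorem 3.* Compute the families $\mathcal P_i$ in $O(|I|+kn)$ time, and apply Lemma 5 for $i=1,\dots,n$. The instance is a yes-instance exactly if $T_n\ne\emptyset$. ∎

#### 3.2.2 Capacity two and small lifetime

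**Theorem 4.** *Unless ETH fails, SRDG has no $2^{o(\tau\log\tau)}|I|^{O(1)}$-time algorithm, even on exogenous decaying paths in which all capacities are two and all connections are arcs.*

We reduce from $\kappa\times\kappa$ Permutation Clique. The input is a graph $H$ on $[\kappa]\times[\kappa]$. The question is whether the vertices $(i,\sigma(i))$, $i\in[\kappa]$, form a clique for some permutation $\sigma$ of $[\kappa]$. Under ETH, this cannot be decided in $2^{o(\kappa\log\kappa)}$ time [8, Corollary 2.6].

**Construction 4.** A *conflict* is a nonadjacent pair $(i,a),(i',b)$ of $H$ with $i\ne i'$ and $a<b$. We may assume that a conflict exists. Put $\tau=\kappa$, and give every vertex capacity two. Unless stated otherwise, arcs have traversal time $0$ and deadline $\kappa$.

*Blocks.* For each conflict, create vertices $u_1,\dots,u_7$ from left to right, joined by antiparallel arcs, with
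$$\theta(u_7,u_6)=a-1,\qquad \theta(u_4,u_3)=b-a-1,\qquad d(u_2,u_1)=b.$$
Call $u_6$ a *test vertex* of row $i$, and $u_3$ a test vertex of row $i'$. Concatenate the blocks using rightward arcs.

*Leftward paths.* Each block has a probe from $u_7$ to $u_1$. It also has $\kappa-2$ *fillers* $(u_6,u_5)$ and $\kappa-2$ fillers $(u_3,u_2)$.

*Rightward paths.* For each row $i\in[\kappa]$, take the path from the leftmost to the rightmost vertex of the whole graph, and cut it at the test vertices of row $i$. The pieces are the *row paths* of $i$. Consecutive pieces share the test vertex. ⋄

All rightward arcs have deadline $\tau$, so the instance is exogenous. It has $O(\kappa^4)$ blocks.

**Lemma 6.** *For every valid temporalization there is a permutation $\sigma$ of $[\kappa]$ such that the row paths of $i$ use all their arcs at time $\sigma(i)$. No path waits at a test vertex, and no leftward path is located at a test vertex of row $i$ at time $\sigma(i)$.*

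*Proof.* A test vertex lies on $\kappa+1$ row paths, one probe, and $\kappa-2$ fillers, so on $2\kappa$ paths in total. It has capacity two during $\kappa$ time steps. Hence each of these paths is located there for exactly one step.

Every rightward arc is used by one path of each row. By (V1), their departure times form a permutation of $[\kappa]$. Compare the permutations on two consecutive rightward arcs with common vertex $v$.

If $v$ is not a test vertex, then no row's time decreases. The sum of the times is unchanged, so the permutations agree. If $v$ is a test vertex of row $i$, then all other rows keep their times, and row $i$ must take the remaining time. Again the permutations agree.

Finally, at time $\sigma(i)$, each test vertex of row $i$ is filled by the row paths that end and start there. ∎

*Proof of Theorem 4.* The instance has size $\kappa^{O(1)}$ and lifetime $\kappa$. So it suffices to show that $H$ has a permutation clique exactly if the instance is a yes-instance.

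(⇒) Let $\sigma$ describe a clique. Schedule all row paths of $i$ at time $\sigma(i)$. Consider the block of a conflict $(i,a),(i',b)$, and choose times $t,t'$ as follows.

- If $\sigma(i)\ne a$, put $t=a$ and choose $t'\in\{b-1,b\}\setminus\{\sigma(i')\}$.
- If $\sigma(i)=a$, then $\sigma(i')\ne b$. Put $t=a+1$ and $t'=b$.

In both cases $t\ne\sigma(i)$, $t'\ne\sigma(i')$, and $t+(b-a-1)\le t'\le b$.

The probe starts at time $t-a+1$ and reaches $u_6,u_5,u_4$ at time $t$. It leaves $u_4$ at time $t'-(b-a-1)$ and reaches $u_3,u_2,u_1$ at time $t'$. The fillers from $u_6$ take the times in $[\kappa]\setminus\{t,\sigma(i)\}$. The fillers from $u_3$ take the times in $[\kappa]\setminus\{t',\sigma(i')\}$.

The deadlines and (V1) hold, and (V2) is void. At any time, each vertex holds at most one leftward path. It also holds exactly one row path, except for a test vertex at the time of its row. At that time the test vertex holds two row paths and no leftward path. So (V3) holds.

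(⇐) Take $\sigma$ from Lemma 6, and consider a conflict $(i,a),(i',b)$ with $\sigma(i)=a$. Its probe cannot reach $u_6$ before time $a$, and by Lemma 6 it is not there at time $a$. So it reaches $u_3$ no earlier than time $(a+1)+(b-a-1)=b$. By the deadline of $(u_2,u_1)$, it is at $u_3$ exactly at time $b$. Lemma 6 then gives $\sigma(i')\ne b$. Thus $\sigma$ selects no conflict, and it describes a clique. ∎

## 4 Epilogue

Unlimited waiting space does not make smooth routing on a single street tractable, unless P = NP. For fixed vertex load $k\ge4$ and algorithms linear in the input size, the best exponent of the lifetime lies between $k-3$ and $k$ under SETH. With capacities, the factor $2^{O(\tau\log\tau)}$ of Fluschnik, Pucic, and Renken is optimal under ETH, up to the constant in the exponent.

Our proofs leave three questions on uncapacitated paths. Theorem 1 uses two traversal times: does one suffice? Theorem 2 uses antiparallel arcs: what is the complexity for small vertex load when all connections are undirected? Finally, Theorem 2(iii) excludes only $2^{o(\tau)}|I|^{O(1)}$ time: is there a $2^{O(\tau)}|I|^{O(1)}$-time algorithm?
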